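# An exactly optimal algorithm for the Thresholding Bandit Problem with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fixed budget thresholding bandit problem when all that is known about the arms is a bound $\sigma^2$ on their variances. We give an anytime algorithm whose probability of error after $T$ pulls is at most $\exp(-(1-o(1))T/H_\sigma)$, where $H_\sigma=\sum_k 2/\log(1+\Delta_k^2/\sigma^2)$ and the $\Delta_k$ are the unknown gaps. A lower bound shows that the constant in this exponent cannot be improved. The guarantee of Locatelli, Gutzeit and Carpentier thus holds without sub-Gaussian tails, and with a sharp constant.

## 1. Introduction

In the *Thresholding Bandit Problem* (TBP), a learner draws $T$ samples sequentially from $K$ distributions and must then say which of their means $\mu_k$ exceed a threshold $\tau$, up to a precision $\epsilon$. Locatelli, Gutzeit and Carpentier (2016) designed the algorithm APT for this task. For $R$-sub-Gaussian arms, they showed that the error exponent is of order $T/(R^2H)$, where
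$$H=\sum_k(|\mu_k-\tau|+\epsilon)^{-2}.$$

Later work has kept the assumption of light tails. Ouhamma et al. (2021) improved the constant for a variant of APT by a factor 8, which is the best published constant we know of. Zhong et al. (2017) adapted to the individual variances of bounded arms, and Tao et al. (2019) studied the number of misclassified arms. Table 1 collects the upper bounds on the probability of error.

| Assumption | Upper bound | Reference |
|---|---|---|
| $R$-sub-Gaussian | $\exp\big(-\frac{T}{64R^2H}+2\log((\log T+1)K)\big)$ | Locatelli et al. |
| $R$-sub-Gaussian | $2K\sqrt{eT}\exp\big(-\frac{T}{8R^2H}\big)$ | Ouhamma et al. |
| Rewards in $[0,1]$ | $\exp\big(-\frac{cT}{\sum_k(\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1})}+C\log(KT)\big)$ | Zhong et al. |

*Table 1. Earlier results for $\epsilon=0$. Arm $k$ has gap $\Delta_k$ and variance $\sigma_k^2$, and $c,C$ are constants.*

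Locatelli et al. suggest, without proof, that robust mean estimators extend APT to heavy tails. Heavy tails have since been studied in best arm identification (Yu et al., 2018; Agrawal et al., 2020; Kagrecha et al., 2020). For estimating a single heavy-tailed mean, van Parys and Zwart (2026) attain the exponential rate given by a two-point lower bound. We know of no sharp result for the TBP, where a budget must also be divided among arms whose gaps are unknown.

This paper finds the exact minimax exponent of the TBP under a variance bound (Table 2). For $\epsilon=0$, the complexity satisfies $H_\sigma\le 2\sigma^2H+K$. On sub-Gaussian problems with small gaps, our exponent is therefore about 32 times that of Locatelli et al. and 4 times that of Ouhamma et al., although it uses only a second moment. Unlike APT, our algorithm needs the bound $\sigma$ as an input. We prove that this cannot be avoided.

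| Variance at most $\sigma^2$ | Result |
|---|---|
| Minimax lower bound | $\frac1{4\sqrt T}\exp\big(-\frac{T+1}{H_\sigma}\big)$ |
| Upper bound | $\exp\big(-\big(\sqrt{(T-K)/H_\sigma}-6\sqrt{\log(T+1)}\big)_+^2\big)$ |
| Upper bound, any $\eta\in(0,\frac12]$ | $\exp\big(-(1-\eta)^5\frac{T-K}{H_\sigma}+C_\eta\log((\log T+1)K)\big)$ |

*Table 2. Our results. The lower bound is shown for $\epsilon=0$.*

Section 2 presents the setting, the lower bound and the algorithm. Section 3 treats the remainder term and the role of $\sigma$. All proofs are in Appendix A.

## 2. The Thresholding Bandit Problem with finite variance

### 2.1 Problem formulation

**Learning setting.** Arm $k\in\{1,\dots,K\}$ produces i.i.d. samples $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$ and variance at most $\sigma^2$, independently of the other arms. The learner knows $\sigma>0$. At round $t$ it chooses an arm $I_t$ and sees the next sample of that arm. We write $T_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds. An $R$-sub-Gaussian distribution has variance at most $R^2$, so such arms are covered by taking $\sigma=R$.

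**Objective.** Fix $\tau\in\mathbb R$ and $\epsilon\ge0$. After $T$ rounds the learner returns a set $\widehat S$. The loss $\mathcal L(T)$ is $1$ if $\widehat S$ omits an arm with $\mu_k\ge\tau+\epsilon$ or contains an arm with $\mu_k<\tau-\epsilon$. Otherwise it is $0$.

**Problem complexity.** Define
$$\phi(x)=\tfrac12\log(1+x^2),\qquad \Delta_k=\max(|\mu_k-\tau|,\epsilon),\qquad H_\sigma=\sum_{k=1}^K\frac1{\phi(\Delta_k/\sigma)} .$$
Since $\log(1+y)\ge 2y/(2+y)$ for $y\ge0$, we have $1/\phi(x)\le 2/x^2+1$. Hence
$$H_\sigma\le2\sigma^2H+K\ \text{ if }\epsilon=0,\qquad H_\sigma\le 8\sigma^2H+K\ \text{ in general}.\tag{1}$$

### 2.2 A lower bound

As in Locatelli et al., we compare problems that differ by flipping one arm. We use two-point distributions in place of Gaussian ones.

**Theorem 1.** *Let $d_1,\dots,d_K>\epsilon$. Let $\nu_k^\pm$ be the distribution on the two points $\tau-\sqrt{\sigma^2+d_k^2}$ and $\tau+\sqrt{\sigma^2+d_k^2}$ with mean $\tau\pm d_k$; its variance is $\sigma^2$. For $0\le i\le K$, let $\mathcal B^i$ be the problem in which arm $k$ has distribution $\nu_k^-$ if $k=i$, and $\nu_k^+$ otherwise. These problems have the same $H_\sigma$. For every algorithm and every $T\ge1$,*
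$$\max_{0\le i\le K}\mathbb E_{\mathcal B^i}\mathcal L(T)\ \ge\ \max\Big\{\frac14e^{-4T/H_\sigma},\ \frac1{4\sqrt T}e^{-(T+1)\min_k\phi(d_k/\sigma)}\Big\}.$$

The first term limits the exponent to order $T/H_\sigma$ for every vector of gaps, even if the learner knows that vector. The second term fixes the constant. Let $\mathbb B_{\bar H,\sigma}$ be the class of $K$-armed problems with variances at most $\sigma^2$ and $H_\sigma\le\bar H$. Taking $\phi(d_1/\sigma)$ just above $1/\bar H$ and $d_2,\dots,d_K$ large gives the following.

**Corollary 1.** *Assume $\bar H\phi(\epsilon/\sigma)\le1$, which always holds when $\epsilon=0$. Then every algorithm satisfies*
$$\sup_{\mathcal B\in\mathbb B_{\bar H,\sigma}}\mathbb E_{\mathcal B}\mathcal L(T)\ge\frac1{4\sqrt T}e^{-(T+1)/\bar H}.$$

### 2.3 Algorithm AVT and associated upper bound

We now describe AVT (Anytime Variance-bounded Thresholding). It first replaces every sample $X$ by $(X-\tau)/\sigma$ and $\epsilon$ by $\epsilon/\sigma$. So in its description, and in the proof of Theorem 2, we take $\tau=0$ and $\sigma=1$.

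**Evidence against a mean.** Let
$$\Theta=\{(\lambda,\kappa):\lambda^2\le4\kappa(1-\kappa)\},\qquad g_{\lambda,\kappa}(y)=1-\kappa+\lambda y+\kappa y^2 .$$
The set $\Theta$ is a filled ellipse. The $g_\theta$ with $\theta\in\Theta$ are the nonnegative polynomials of degree at most 2 whose expectation is 1 when $y$ has mean 0 and variance 1. For a sample $x_1,\dots,x_n$, and for $a\in\mathbb R$ and $s>0$, set
$$L(a,s)=\max_{\theta\in\Theta}\sum_{j=1}^n\log g_\theta\Big(\frac{x_j-a}s\Big).$$
This measures the evidence against "mean $a$ and variance at most $s^2$". It is nonnegative, and zero for the empty sample. It is continuous in $(a,s)$ because $\Theta$ is compact. It is nonincreasing in $s$, because a polynomial normalized for a larger variance has expectation at most 1 under a smaller one and can be scaled up.

We write $L_k^{l:n}(a,s)$ when the sample is $X_{k,l},\dots,X_{k,n}$, and we omit $s$ when $s=1$.

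**Sampling rule.** Let $\gamma(m)=\log(K(m+1)^2)$. At round $t>K$, an arm $k$ with $m=T_k(t-1)$ samples has index
$$B_k(t)=\sup_{c\in\mathbb R}\Big\{m\,\phi\big(\max(|c|,\epsilon)\big)-\frac{t-K}{m}\big(L_k^{1:m}(c)-\gamma(m)\big)_+\Big\}.\tag{2}$$
The supremum is finite, since $m\le t-K$ and $L_k^{1:m}(c)\ge\sum_{j\le m}\log(X_{k,j}-c)^2$.

For intuition, take $\epsilon=\gamma=0$ and replace $\phi$ and $L$ by their Gaussian analogues $c^2/2$ and $m(\hat\mu_k-c)^2/2$. Then (2) equals $m\hat\mu_k^2/(2(1-w))$ with $w=m/(t-K)$. This is half the squared APT index, increased for arms that have taken a large share of the budget.

**Output rule.** Suppose the game stops at $T>K$. Put $T'=T-K$ and $n_i=T_i(T)-1$, so that $\sum_in_i=T'$. Let $\beta_i$ be the index of arm $i$ at the last round in which it was pulled, with $\beta_i=0$ if $n_i=0$. For each arm $k$, with $n=T_k(T)$, define
$$N_k(z)=n_k+\sum_{i\ne k}n_i\,\mathbf 1\big\{\beta_i>(\sqrt z+\sqrt{\gamma(T)})^2\big\},$$
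$$Q_k(y)=\min_{z\ge0}\frac{N_k(z)^2\,y+(T'-N_k(z))\,z}{T'},$$
$$L_k^*(a)=\max_{1\le m\le n}\big\{L_k^{1:m}(a)+L_k^{m+1:n}(a)\big\},\qquad D_k(a)=L_k^*(a)-Q_k(\phi(a)).$$
The minimum over $z$ is attained at $0$ or at one of the finitely many jumps of $N_k$. So $Q_k$ is a minimum of finitely many affine functions, and $D_k$ is continuous.

Given what the other arms have shown, $Q_k(\phi(a))$ is the amount of evidence needed to dismiss the value $a$ for $\mu_k$. The proof shows that one whole side of the threshold can always be dismissed.

> **Algorithm AVT.** Input: $\tau,\epsilon,\sigma$.
> 1. Draw one sample from every arm.
> 2. At each round $t=K+1,\dots,T$, pull $I_t\in\arg\min_kB_k(t)$.
> 3. Return $\widehat S=\{k:\ \inf_{a>\epsilon}D_k(a)\le\inf_{a<-\epsilon}D_k(a)\}$.

The sampling rule does not use $T$, so AVT can be stopped at any time.

**Theorem 2.** *Let $K\ge1$, $\tau\in\mathbb R$ and $\epsilon\ge0$, and assume that every arm has variance at most $\sigma^2$. For every $T>K$, AVT satisfies*
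$$\mathbb E\mathcal L(T)\le\exp\left(-\Big(\sqrt{\frac{T-K}{H_\sigma}}-6\sqrt{\log(T+1)}\Big)_+^2\right).$$

Together with Corollary 1, this determines the minimax exponent.

**Corollary 2.** *If $\bar H\phi(\epsilon/\sigma)\le1$, and in particular if $\epsilon=0$, then*
$$\lim_{T\to\infty}-\frac1T\log\ \inf_{\text{algorithms}}\ \sup_{\mathcal B\in\mathbb B_{\bar H,\sigma}}\mathbb E_{\mathcal B}\mathcal L(T)=\frac1{\bar H}.$$
*AVT attains this limit for all such $\bar H$ at once.*

### 2.4 Discussion

**Comparison with existing results.** Take $\epsilon=0$ and $R$-sub-Gaussian arms, and run AVT with $\sigma=R$. By (1), its exponent exceeds that of Ouhamma et al. whenever $K<6R^2H$. This holds for every problem with rewards and threshold in $[0,1]$, where $R=1/2$. The ratio of the exponents tends to 4 as the gaps shrink.

When all gaps are much larger than $R$, the sub-Gaussian bounds are better, because $\phi$ grows only logarithmically. Theorem 1 shows that no algorithm avoids this logarithm under a variance bound. The bound of Zhong et al. uses boundedness to adapt to unequal variances, and is not comparable with ours.

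**Optimality of the constant.** In Corollary 1 a single arm carries most of the complexity, but the constant is also sharp when no arm does. Take $\epsilon=\tau=0$, $\sigma=1$ and Gaussian arms of mean $d$, and let the flipped arm have mean $-dK^{-1/4}$. Step 1 of the proof of Theorem 1 then gives an error of at least $\frac14\exp(-Td^2(1+K^{-1/4})^2/(2K))$. This exponent is $(1+o(1))T/H_\sigma$ as $K\to\infty$ and $d\to0$.

**No cost for unknown gaps.** Let $\epsilon=0$, and consider a learner who knows the gaps and fixes the numbers of pulls in advance. Step 2 of the proof of Theorem 1, applied to each arm, limits its worst-case exponent to $T/H_\sigma$ to first order. AVT matches this for every vector of gaps. In best arm identification, no single algorithm matches the corresponding benchmark in general (Degenne, 2023).

**Origin of the tools.** Pulling the arm of smallest index, and arguing at the time of a last pull, come from Locatelli et al. The statistic $L$ is the dual form of the $\mathrm{KL}_{\inf}$ statistic of heavy-tailed bandits (Agrawal et al., 2020). We control it by mixture supermartingales as in Agrawal et al. (2021), using the volume argument of Blum and Kalai (1999). Weighing evidence against a problem-dependent target is in the spirit of Komiyama et al. (2022).

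Nishiyama (2021) showed that two-point distributions minimize a range of divergences under mean and variance constraints. Lemma 1 below is a pathwise relative of that fact, proved through the maximality of the matrix geometric mean (Ando, 1979). Our contribution is the way the budget is shared and the answer chosen with no loss in the exponent, which rests on Lemma 2 and Steps 1–3 of the proof of Theorem 2.

**Computation.** Evaluating $L$ is a concave program in two variables, and AVT optimizes it further over one real variable. We treat these optimizations as exact. AVT is more expensive to run than APT, and we report no simulations.

## 3. Extensions

### 3.1 A doubly logarithmic remainder

Like the bound of Ouhamma et al., Theorem 2 has a remainder involving $\log T$. The theorem of Locatelli et al. involves only $\log\log T$. We can recover this at an arbitrarily small cost in the constant.

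**Theorem 3.** *For every $\eta\in(0,1/2]$ there are an anytime variant of AVT and a constant $C_\eta$, depending only on $\eta$, such that under the assumptions of Theorem 2,*
$$\mathbb E\mathcal L(T)\le\exp\Big(-(1-\eta)^5\,\frac{T-K}{H_\sigma}+C_\eta\log\big((\log T+1)K\big)\Big).$$

### 3.2 The variance bound must be known

APT does not need $R$, so one might hope for a heavy-tailed version that does not need $\sigma$. The next result rules this out. It is a thresholding version of a phenomenon found by Devroye et al. (2016) for mean estimation and by Kagrecha et al. (2020) for best arm identification.

**Theorem 4.** *Consider an algorithm, possibly depending on $T$, whose expected loss tends to $0$ whenever the arms have finite support and means outside $[\tau-\epsilon,\tau+\epsilon]$. Let $\sigma>0$, $d>\epsilon$ and $c>0$. Then there is a problem with variances at most $\sigma^2$ and all $|\mu_k-\tau|\ge d$ on which $\mathbb E\mathcal L(T)\ge e^{-cT}$ for all large $T$.*

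In particular, however small $c>0$ is, no single algorithm has error at most $\exp(-cT/H_\sigma+o(T))$ for every $\sigma$ and every problem with variances at most $\sigma^2$.

**Conclusion.** A known bound on the variance is enough for thresholding with a fixed budget. The complexity of the problem is $H_\sigma$, and one anytime algorithm attains it with the best possible constant.

## References

- Agrawal, S., Juneja, S. and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Agrawal, S., Juneja, S. and Koolen, W. (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra Appl.* 26.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
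- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- Kagrecha, A., Nair, J. and Jagannathan, K. (2020). Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629.
- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Locatelli, A., Gutzeit, M. and Carpentier, A. (2016). An optimal algorithm for the Thresholding Bandit Problem. *ICML*.
- Nishiyama, T. (2021). Tight lower bounds for α-divergences under moment constraints and relations between different α. arXiv:2105.12972.
- Ouhamma, R., Degenne, R., Gaillard, P. and Perchet, V. (2021). Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*.
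- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Tao, C., Blanco, S., Peng, J. and Zhou, Y. (2019). Thresholding bandit with optimal aggregate regret. *NeurIPS*.
- van Parys, B. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
- Yu, X., Shao, H., Lyu, M. and King, I. (2018). Pure exploration of multi-armed bandits with heavy-tailed payoffs. *UAI*.
- Zhong, J., Huang, Y. and Liu, J. (2017). Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567.

## A. Proofs

### A.1 Proof of Theorem 1

Take $\tau=0$ and $\sigma=1$, and write $\mathbb P_i$ for the probability under $\mathcal B^i$. For each $i\ge1$, the largest expected loss is at least half of
$$p_i=\mathbb P_0(i\notin\widehat S)+\mathbb P_i(i\in\widehat S).$$

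**Step 1: A rarely pulled arm.** Write $d_k=\sinh A_k$. The two masses of $\nu_k^\pm$ are $(1+\tanh A_k)/2$ and $(1-\tanh A_k)/2$, so
$$\mathrm{KL}(\nu_k^+,\nu_k^-)=2A_k\tanh A_k\le4\log\cosh A_k=4\phi(d_k).$$
The inequality holds because $2\log\cosh A-A\tanh A$ vanishes at $0$ and has derivative $\tanh A-A/\cosh^2A\ge0$.

Some arm $i$ has $\mathbb E_0T_i(T)\le T/(H_\sigma\phi(d_i))$. The divergence between the laws of the history under $\mathcal B^0$ and $\mathcal B^i$ is $\mathbb E_0[T_i(T)]\,\mathrm{KL}(\nu_i^+,\nu_i^-)\le4T/H_\sigma$. The Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ then gives $p_i\ge\frac12e^{-4T/H_\sigma}$ (see Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2).

**Step 2: A balanced sample.** Fix any arm $i$, let $j=\lceil T/2\rceil$, and draw $2j$ samples of every arm in advance. Consider the event that exactly $j$ samples of arm $i$ are positive. The measures $\mathbb P_0$ and $\mathbb P_i$ coincide on this event, so $p_i$ is at least its probability:
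$$p_i\ge\binom{2j}{j}4^{-j}(1+d_i^2)^{-j}\ge\frac{e^{-2j\phi(d_i)}}{2\sqrt j}\ge\frac{e^{-(T+1)\phi(d_i)}}{2\sqrt T}.\qquad\square$$

### A.2 Two deterministic inequalities

**Lemma 1.** *Let $a,b>0$ and $h=\sqrt{1+ab}$. There is $\alpha\in(0,1)$, depending only on $a$ and $b$, such that*
$$\alpha\phi(a)+(1-\alpha)\phi(b)\le\log h,\tag{3}$$
*and such that, for every sample of size $n\ge0$,*
$$\alpha L(a,1)+(1-\alpha)L(-b,1)\ge L(0,h)+n\log h.\tag{4}$$

*Proof.* By reflection we may assume $a\ge b$. Inequality (4) is trivial for $n=0$, so let $n\ge1$.

**Step 1: Duality.** Put $v(x)=(1,x)^\top$ and $v_j=v(x_j)$. For a positive definite $2\times2$ matrix $M$, let
$$F(M)=\max\Big\{\sum_j\log(v_j^\top Gv_j):\ G\succeq0,\ \operatorname{tr}(GM)=1\Big\}.$$
The nonnegative polynomials of degree at most 2 are the $v(x)^\top Gv(x)$ with $G\succeq0$. Therefore
$$F(M_{p,s})=L(p,s)+n\log s,\qquad\text{where } M_{p,s}=\frac1s\begin{pmatrix}1&p\\p&p^2+s^2\end{pmatrix}.\tag{5}$$
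Call $\pi\in(0,\infty)^n$ *feasible* for $M$ if $\frac1n\sum_j\pi_jv_jv_j^\top\preceq M$. We claim that
$$F(M)=\min\Big\{-\sum_j\log\pi_j:\ \pi\text{ feasible for }M\Big\}.\tag{6}$$
For feasible $\pi$ and admissible $G$, Jensen's inequality gives $\frac1n\sum_j\log(\pi_jv_j^\top Gv_j)\le\log\operatorname{tr}(GM)=0$. This proves "$\le$".

Now let $G$ be a maximizer and set $\pi_j=1/(v_j^\top Gv_j)$. For $y\ne0$, the derivative of the objective from $G$ towards $yy^\top/(y^\top My)$ is nonpositive. This says that $\sum_j\pi_j(y^\top v_j)^2\le n\,y^\top My$. So $\pi$ is feasible, and it attains equality in (6).

**Step 2: Convexity.** Let $M(t)=P\operatorname{diag}(e^t,e^{-t})P^\top$ with $P$ invertible. We show that $F(M(t))$ is midpoint convex in $t$.

Fix $t$ and $d$. After absorbing a diagonal factor into $P$, we have $M(t)=PP^\top$ and $M(t\pm d)=PE^{\pm1}P^\top$, where $E=\operatorname{diag}(e^d,e^{-d})$. Let $\pi^\pm$ be optimal in (6) for $M(t\pm d)$, and put
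$$A=\frac1n\sum_j\sqrt{\pi_j^+\pi_j^-}\,(P^{-1}v_j)(P^{-1}v_j)^\top.$$
By Cauchy–Schwarz and feasibility, $(y^\top Az)^2\le(y^\top Ey)(z^\top E^{-1}z)$ for all $y,z$. Hence $E^{-1/2}AE^{1/2}$ has operator norm at most 1. The symmetric matrix $A$ has the same eigenvalues, so $A\preceq I$. Thus $\sqrt{\pi^+\pi^-}$ is feasible for $M(t)$, and (6) gives
$$2F(M(t))\le F(M(t+d))+F(M(t-d)).$$

**Step 3: A curve from $-b$ to $a$.** Let $x_0=(a-b)/2$, define $\omega$ by $\sinh\omega=(a+b)/2$, and put $\varrho=\cosh\omega$. The distribution with masses $e^{\pm t}/(2\cosh t)$ at the points $x_0\pm\varrho$ has mean and standard deviation
$$p(t)=x_0+\varrho\tanh t,\qquad s(t)=\varrho/\cosh t.$$
With $v_\pm=v(x_0\pm\varrho)$, it follows that
$$M_{p(t),s(t)}=\frac{e^tv_+v_+^\top+e^{-t}v_-v_-^\top}{2\varrho},$$
which has the form treated in Step 2. By (5) and continuity, the function $t\mapsto L(p(t),s(t))+n\log s(t)$ is convex.

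Define $\zeta\in[0,\omega)$ by $\varrho\tanh\zeta=x_0$. At $t=\omega$, $-\omega$ and $-\zeta$, the pair $(p,s)$ equals $(a,1)$, $(-b,1)$ and $(0,h)$ respectively; the last uses $\varrho^2-x_0^2=1+ab$. With $\alpha=(\omega-\zeta)/(2\omega)$ we have $-\zeta=\alpha\omega-(1-\alpha)\omega$. Convexity now gives (4).

**Step 4: Proof of (3).** Since $h=\varrho/\cosh\zeta$,
$$p(t)^2+s(t)^2=\varrho^2(1+\tanh^2\zeta+2\tanh\zeta\tanh t)=h^2\,\frac{\cosh(t+2\zeta)}{\cosh t}.$$
Let $\chi(y)=\frac12\log\big(\cosh(y+\zeta)/\cosh(y-\zeta)\big)$, an odd function. Taking $t=\pm\omega$ gives
$$\phi(a)=\log h+\chi(\omega+\zeta),\qquad\phi(b)=\log h-\chi(\omega-\zeta).$$
For $y\ge0$ we have $2\chi''(y)=\cosh^{-2}(y+\zeta)-\cosh^{-2}(y-\zeta)\le0$, so $\chi(y)/y$ is nonincreasing. Therefore
$$\alpha\phi(a)+(1-\alpha)\phi(b)-\log h=\frac{\omega^2-\zeta^2}{2\omega}\Big(\frac{\chi(\omega+\zeta)}{\omega+\zeta}-\frac{\chi(\omega-\zeta)}{\omega-\zeta}\Big)\le0.\qquad\square$$

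The term $L(0,h)$ in (4) is a surplus of evidence. The next lemma lets us bound the index (2) in terms of that surplus.

**Lemma 2.** *For every sample of size $n\ge1$, every $c\in\mathbb R$ and every $u>0$,*
$$n\phi(c)\le\big(L(0,e^u)+nu\big)\Big(1+\frac{L(c,1)}{nu}\Big).$$

*Proof.* The case $c=0$ is trivial, and by reflection we may assume $c>0$. Let $h=e^u$, and define $p,q\ge0$ by
$$L(0,h)=n\phi(p/h),\qquad L(c,1)=n\phi(q/h).$$

We first show that $c\le p+q$. If not, choose $b>p/h$ and $a>q/h$ with $a+b=c/h$. Apply (3) and (4) to the sample $(x_j/h-b)_j$. This gives
$$\alpha L(c,h)+(1-\alpha)L(0,h)\ge n\big(\alpha\phi(a)+(1-\alpha)\phi(b)\big).$$
But $L(c,h)\le L(c,1)<n\phi(a)$ and $L(0,h)<n\phi(b)$, a contradiction.

Let $v=h^2-1>0$. By Cauchy–Schwarz, $(v+p^2)(v+q^2)\ge v(p+q)^2\ge vc^2$. The function $\psi(y)=\log\log(1+e^y)$ has derivative $(1-e^{-\ell})/\ell$, where $\ell=\log(1+e^y)$, so it is increasing and concave. Put $y_0=\log v$, $y_1=\log(v+p^2)$ and $y_2=\log(v+q^2)$. Since $y_1,y_2\ge y_0$,
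$$\psi(y_1)+\psi(y_2)\ge\psi(y_0)+\psi(y_1+y_2-y_0)\ge\psi(y_0)+\psi(\log c^2).$$
Exponentiating and dividing by 4 gives $\big(u+\phi(p/h)\big)\big(u+\phi(q/h)\big)\ge u\,\phi(c)$, which is the claim. $\square$

### A.3 Proof of Theorem 2

We show that a mistake forces the samples to carry about $T'/H_\sigma$ units of evidence against the true means. Steps 1–3 hold for every realization of the samples. Assume $H_\sigma<\infty$, as otherwise there is nothing to prove. Write $\gamma=\gamma(T)$ and $\phi_i=\phi(\Delta_i)$.

**Step 1: A bound on the past indices of an arm.** Fix an arm $k$, let $n=T_k(T)$, and fix $a,b>\epsilon$. Take $\alpha$ and $h$ from Lemma 1, and set
$$u=\log h,\qquad\Phi=\alpha L_k^*(a)+(1-\alpha)L_k^*(-b),\qquad V=\Phi-nu.$$
By (3), $u>\phi(\epsilon)$. Applying (4) to both segments in the definition of $L_k^*$ gives
$$V\ge L_k^{1:m}(0,h)\ge0\qquad\text{for all }1\le m\le n.\tag{7}$$

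Consider a round $K<t\le T$, and put $r=t-K$ and $m=T_k(t-1)$. We claim that
$$(r-m)u\ge V\quad\Longrightarrow\quad B_k(t)\le(\sqrt\Phi+\sqrt\gamma)^2.\tag{8}$$
Fix $c$ and let $\ell=(L_k^{1:m}(c)-\gamma(m))_+$, so that $L_k^{1:m}(c)\le\gamma+\ell$. Let $\delta=\sqrt{\Phi\gamma}>0$ and apply Lemma 2 with $u+\delta/m$ in place of $u$. Since $L$ is nonincreasing in $s$, (7) gives
$$m\phi(c)\le(V+mu+\delta)\Big(1+\frac{\gamma+\ell}{mu+\delta}\Big)\le(\Phi+\delta)\Big(1+\frac\gamma\delta\Big)+\Big(1+\frac V{mu}\Big)\ell.$$
The first term on the right equals $(\sqrt\Phi+\sqrt\gamma)^2$. Under the hypothesis of (8), the second is at most $r\ell/m$. Since also $m\phi(\epsilon)\le mu\le\Phi$, this proves (8).

**Step 2: One side of the threshold can be dismissed.** Let $N=N_k(\Phi)$. We show that $Nu\le\Phi$.

Call an arm $i\ne k$ *high* if $\beta_i>(\sqrt\Phi+\sqrt\gamma)^2$. If no arm is high, then $N=n-1$ and $Nu\le\Phi$ by (7). Otherwise, let $t>K$ be the last round in which a high arm is pulled, and define $r$ and $m$ as in Step 1. The sampling rule gives $B_k(t)\ge\beta_{I_t}$, so $(r-m)u<V$ by (8). Exactly $m-1$ of the $r$ rounds $K+1,\dots,t$ went to arm $k$, and no high arm is pulled after round $t$. Therefore
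$$N\le(n-1)+r-(m-1)<n+V/u=\Phi/u.$$

Now take $z=\Phi$ in the definition of $Q_k$ and use (3):
$$\alpha Q_k(\phi(a))+(1-\alpha)Q_k(\phi(b))\le\frac{N^2u+(T'-N)\Phi}{T'}\le\Phi.$$
This says that $\alpha D_k(a)+(1-\alpha)D_k(-b)\ge0$. Since $a,b>\epsilon$ were arbitrary,
$$\max\Big(\inf_{a>\epsilon}D_k(a),\ \inf_{a<-\epsilon}D_k(a)\Big)\ge0.\tag{9}$$

**Step 3: The cost of a mistake.** Suppose that AVT misclassifies arm $k$. Then $\mu_k$ lies in the closure of the side with the larger infimum in (9). By continuity $D_k(\mu_k)\ge0$. Since $|\mu_k|\ge\epsilon$, this reads $Q_k(\phi_k)\le L_k^*(\mu_k)$.

Let $z$ attain the minimum in $Q_k(\phi_k)$, and now set $N=N_k(z)$ and $w=1-N/T'$. Let $\mathcal I$ be the set of arms $i\ne k$ with $n_i\ge1$ and $\beta_i\le(\sqrt z+\sqrt\gamma)^2$. Then $\sum_{i\in\mathcal I}n_i=T'-N$. Define
$$Z_i=\max_{1\le m\le T}\big(L_i^{1:m}(\mu_i)-\gamma(m)\big)_+.$$
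An arm $i\in\mathcal I$ had $n_i$ samples just before its last pull. Taking $c=\mu_i$ in (2) at that round gives $\beta_i\ge n_i\phi_i-T'Z_i/n_i$. Hence
$$n_i^2\phi_i\le n_i(\sqrt z+\sqrt\gamma)^2+T'Z_i.$$
By Cauchy–Schwarz, $T'^2\le H_\sigma\big(N^2\phi_k+\sum_{i\in\mathcal I}n_i^2\phi_i\big)$. Combining the two,
$$\frac{T'}{H_\sigma}\le\frac{N^2\phi_k}{T'}+w(\sqrt z+\sqrt\gamma)^2+\sum_{i\ne k}Z_i.$$
We have $N^2\phi_k/T'+wz=Q_k(\phi_k)$, and so $w\sqrt z\le\sqrt{Q_k(\phi_k)}$. The first two terms therefore sum to at most $(\sqrt{Q_k(\phi_k)}+\sqrt\gamma)^2$. We conclude that a mistake on arm $k$ implies
$$\sqrt{T'/H_\sigma}\le\sqrt\gamma+\Big(L_k^*(\mu_k)+\sum_{i\ne k}Z_i\Big)^{1/2}.\tag{10}$$

**Step 4: Concentration of the evidence.** Let $W_i^{l:n}$ be the average of $\prod_{j=l}^ng_\theta(X_{i,j}-\mu_i)$ over $\theta$ uniform in $\Theta$, with empty products equal to 1. Each factor is nonnegative with mean at most 1, so $W_i^{l:n}$ is a nonnegative supermartingale in $n$.

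Consider a segment of length $m$, with average $W$ and with evidence $L$ at $\mu_i$, attained at $\theta^*$. For $p\in[0,1]$, the set $(1-p)\theta^*+p\Theta$ has relative area $p^2$ in $\Theta$. On this set $g_\theta\ge(1-p)g_{\theta^*}$, since $g_\theta$ is affine in $\theta$. Thus
$$W\ge e^L\int_0^1(1-p)^m\,2p\,dp=\frac{2e^L}{(m+1)(m+2)}\ge\frac{e^L}{(m+1)^2}.\tag{11}$$

The process $\overline W_i(n)=\frac1T\sum_{m=1}^TW_i^{1:\min(m,n)}\,W_i^{m+1:n}$ is also a nonnegative supermartingale starting at 1. Put
$$Y_i=\Big(\log\sup_n\max\big(W_i^{1:n},\overline W_i(n)\big)-\log K\Big)_+.$$
By (11), and since $K\le T$,
$$Z_i\le Y_i,\qquad L_k^*(\mu_k)\le Y_k+6\log(T+1),\qquad\gamma\le3\log(T+1).\tag{12}$$

Each $Y_i$ depends only on the sample sequence of arm $i$, so the $Y_i$ are independent. By Ville's maximal inequality, $\mathbb P(Y_i>y)\le2e^{-y}/K$ for $y\ge0$. Hence, for $0<s<1$,
$$\mathbb E\,e^{s\sum_iY_i}\le\Big(1+\frac{2s}{K(1-s)}\Big)^K\le e^{2s/(1-s)}.$$
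For $x>\sqrt2$, apply Markov's inequality with $1-s=\sqrt2/x$. For all real $x$ we obtain
$$\mathbb P\Big(\sqrt{\textstyle\sum_iY_i}\ge x\Big)\le\exp\big(-(x-\sqrt2)_+^2\big).\tag{13}$$

**Step 5: Conclusion.** By (10) and (12), a mistake on any arm implies
$$\sqrt{\textstyle\sum_iY_i}\ge\sqrt{T'/H_\sigma}-(\sqrt3+\sqrt6)\sqrt{\log(T+1)}.$$
Since $T\ge2$, we have $\sqrt2\le1.35\sqrt{\log(T+1)}$. As $\sqrt3+\sqrt6+1.35<6$, the theorem follows from (13). $\square$

### A.4 Proof of Theorem 3

**Step 0: The variant.** Let $\rho(m)=\log\big(400\eta^{-2}(3+\log_2m)^2\big)$ and $\mathcal G=\{\lfloor(1+\eta)^j\rfloor:j\ge0\}$. Write $m^+$ for the least element of $\mathcal G$ that is at least $m$, so that $m^+\le(1+\eta)m$. We change AVT in three ways.

- Normalize by $\sigma'=\sigma/\sqrt{1-\eta}$, so that the normalized variances are at most $1-\eta$.
- Use $\gamma(m)=(\log K+\rho(m))/(1-\eta)$.
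- Use $L_k^*(a)=(1-\eta)^{-1}\max_{1\le m\le n}\{L_k^{1:m}(a)+L_k^{m^++1:n}(a)\}$.

**Step 1: The deterministic part.** Steps 1–3 of A.3 use only three properties of $\gamma$ and $L^*_k$: that $\gamma$ is positive and nondecreasing, that $L_k^*$ is continuous, and that (7) holds. The two segments now have total length at least $(1-\eta)n$. So (4) gives $(1-\eta)\Phi\ge L_k^{1:m}(0,h)+(1-\eta)nu$, which implies (7).

Hence (10) holds with $H_{\sigma'}$ in place of $H_\sigma$. By concavity of the logarithm, $H_{\sigma'}\le H_\sigma/(1-\eta)$.

**Step 2: A mixture over scales.** We mix over scales in the manner of Robbins (1970). Let $\Theta_j=\Theta\cap\{\kappa\le2^{-j}\}$. For a segment $y_1,\dots,y_m$ of centered samples, redefine
$$W=\sum_{j\ge0}\frac1{(j+1)(j+2)}\,\frac1{|\Theta_j|}\int_{\Theta_j}\prod_{l=1}^me^{\eta\kappa}g_{\lambda,\kappa}(y_l)\,d\lambda\,d\kappa.$$
Each factor has mean at most $e^{\eta\kappa}(1-\eta\kappa)\le1$, so this is again a nonnegative supermartingale starting at 1. We claim that
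$$(1-\eta)L\le\log W+\rho(m).\tag{14}$$

Let $\theta^*=(\lambda^*,\kappa^*)$ attain $L$, and let $J=\lceil\log_2m\rceil$. Let $j$ be the largest integer at most $J$ with $\kappa^*\le2^{-j}$. The box
$$\Gamma=\{2^{-j-4}\le\kappa\le2^{-j-3},\ \lambda^2\le2^{-j-4}\}\subset\Theta_j$$
has area $2^{-3j/2-5}$, while $|\Theta_j|\le2^{-3j/2+2}$.

On $\Gamma$ we have $\lambda^2\le2\kappa(1-\kappa)$, so $g_{\lambda,\kappa}\,g_{-\lambda,\kappa}\ge(1-\kappa)^2$ everywhere. (This pairing also underlies the estimator of Catoni, 2012.) By symmetry in $\lambda$, the average of $\log g_\theta(y)$ over $\Gamma$ is therefore at least $\log(1-2^{-j-3})\ge-2^{-j-2}$, for every $y$.

The set $\Gamma'=(1-\eta)\theta^*+\eta\Gamma$ lies in $\Theta_j$ and has relative area at least $\eta^2/128$. By concavity, the average of $\sum_l\log g_\theta(y_l)$ over $\Gamma'$ is at least $(1-\eta)L-\eta m2^{-j-2}$. There are two cases for the last term.

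- If $j<J$, then $\kappa\ge(1-\eta)\kappa^*\ge2^{-j-2}$ on $\Gamma'$, and the factors $e^{\eta\kappa}$ compensate for it.
- If $j=J$, then $\eta m2^{-j-2}\le1$.

Jensen's inequality on $\Gamma'$ now gives
$$W\ge\frac{\eta^2}{128(J+2)^2}\,e^{(1-\eta)L-1},$$
which implies (14).

**Step 3: Conclusion.** For each arm $i$ and each $l\in\mathcal G$, put
$$U_i=\log\sup_{n\ge0}W_i^{1:n},\qquad U_{i,l}=\log\max_{0\le m\le l}W_i^{1:m}+\log\sup_{n\ge l}W_i^{l+1:n}.$$
The two terms of $U_{i,l}$ are independent. By Ville's inequality, each of them, like $U_i$, is stochastically dominated by a standard exponential variable. So for $y\ge0$,
$$\mathbb P(U_{i,l}>y)\le(1+y)e^{-y}\le\eta^{-1}e^{-(1-\eta)y}.$$
Let $\mathcal G_T=\mathcal G\cap[1,2T]$, which has at most $1+2\eta^{-1}\log(2T+1)$ elements. Redefine
$$Y_i=\max\Big\{0,\ U_i-\log K,\ (1-\eta)\max_{l\in\mathcal G_T}U_{i,l}-\log\frac{K|\mathcal G_T|}\eta\Big\}.$$
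These variables are independent and satisfy $\mathbb P(Y_i>y)\le2e^{-y}/K$, so (13) holds.

Write $\Lambda=\log((\log T+1)K)\ge1/2$, and let $C$ denote constants that depend only on $\eta$. By (14),
$$(1-\eta)Z_i\le Y_i,\qquad(1-\eta)^3L_k^*(\mu_k)\le Y_k+C\Lambda,\qquad\gamma(T)\le C\Lambda.$$
Step 1 and (13) then yield
$$\mathbb E\mathcal L(T)\le\exp\Big(-\big((1-\eta)^2\sqrt{T'/H_\sigma}-C\sqrt\Lambda\big)_+^2\Big).$$
The theorem follows from $(x-y)_+^2\ge(1-\eta)x^2-y^2/\eta$, valid for $x,y\ge0$. $\square$

### A.5 Proof of Theorem 4

**Step 1: Two close problems.** Take $\tau=0$ and $p\in(0,1)$, and let $p'=\min\big(p/4,\ \sigma^2p^2/(16d^2)\big)$. Let $\nu$ and $\nu'$ be the distributions on $\{-2d,\ -2d+4d/p\}$ that give the larger point mass $p$ and $p'$ respectively. Then $\nu$ has mean $2d$, while $\nu'$ has mean at most $-d$ and variance at most $\sigma^2$.

Moreover $\mathrm{KL}(\nu,\nu')\le p\log(p/p')$, which tends to $0$ with $p$. Fix $p$ so that this divergence is smaller than $c$.

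**Step 2: A change of measure.** Let $\mathbb P$ and $\mathbb P'$ correspond to arm 1 having distribution $\nu$ and $\nu'$, with all other arms constant and equal to $2d$. Let $E=\{1\in\widehat S\}$. By the data processing inequality,
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\le T\,\mathrm{KL}(\nu,\nu').$$
By assumption $\mathbb P(E)\to1$, so $\mathbb P'(E)\ge e^{-cT}$ for all large $T$. Under $\mathbb P'$, the event $E$ is a mistake. $\square$
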